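# CYCLIC ORDERS ARE ASYMPTOTICALLY HARDEST FOR DETERMINISTIC LEARNING FROM EQUIVALENCE QUERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to an additive polylogarithmic term, the worst-case cost of deterministically learning $n$ singletons against order mixtures under target reselection. *Randomization Is Necessary for Learning from Symmetric Equivalence Queries* placed this cost asymptotically between $1.253\sqrt n$ and $2.217\sqrt n$. For version-consistent learners, its upper bound was $O(\sqrt{n\log n\log\log n})$. We prove that both values equal $\sqrt{\pi n/2}+O(\log^{7/2}n)$. Hence the uniform mixture of cyclic rotations is asymptotically extremal. The same bound holds for all binary classes of $n$ concepts and Littlestone dimension one. An arbitrary class of $n$ concepts has a deterministic proper learner using $O(\sqrt n)$ expected queries. For symmetric two-point generators whose directed cycles have weight at least $\gamma$, the extremal cost is $\sqrt{\pi n/(2\gamma)}+O(\gamma^{-1}\log^{7/2}n)$. The upper bounds follow from an isoperimetric theorem: every directed metric space of large girth has a set of roughly prescribed size whose boundary is almost as thin as that of an arc of a directed cycle.

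## 1 INTRODUCTION

An equivalence-query learner repeatedly submits a hypothesis and corrects it using counterexamples (Angluin, 1988). Braverman et al. (2026) showed that a randomized proper learner needs only $O(d)$ expected queries against any symmetric counterexample generator, where $d$ is the Littlestone dimension. Anonymous (2026) showed that deterministic learners can need many more. The main separation in that paper, Theorem 3.1, concerns the class $C_n$ of $n$ singletons. Each counterexample is the first disagreement in a freshly sampled order, and the target may be reselected between rounds. The worst distribution over orders then forces $\Theta(\sqrt n)$ queries, and the uniform mixture of cyclic rotations forces $(1+o(1))\sqrt{\pi n/2}$.

Two questions about this theorem were left open. Problem O-N asks whether any mixture has a larger leading constant than the cyclic one. Problem O-M′ asks whether $O(\sqrt n)$ queries suffice when eliminated concepts may not be queried. We answer both with one learner. It queries only surviving concepts, and against every mixture its cost is at most the cyclic value plus $O(\log^{7/2}n)$.

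**The main obstacle.** Against the cyclic mixture, an optimal learner eliminates a growing arc. Its $t$-th query succeeds with probability at least $t/n$, and this steady increase produces the constant $\sqrt{\pi/2}$. The earlier general learners instead pay an initial cost and then rely on a single fixed success probability. To match the cyclic value, we must find the analogue of a growing arc in an arbitrary mixture.

### 1.1 A COMPARISON AND OUR CONTRIBUTIONS

Table 1: Worst-case deterministic cost for $n$ concepts under target reselection. The first four rows concern order mixtures.

| Setting | Anonymous (2026) | This paper |
|---|---|---|
| $C_n$, proper queries | Leading constant in $[\sqrt{\pi/2},\,2.216\ldots]$ | $\sqrt{\pi n/2}+O(\log^{7/2}n)$ |
| $C_n$, version-consistent queries | Between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n\log\log n})$ | $\sqrt{\pi n/2}+O(\log^{7/2}n)$ |
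| Binary classes of dimension one, either query type | Lower bound from $C_n$ | $\sqrt{\pi n/2}+O(\log^{7/2}n)$ |
| All classes, proper queries | Lower bound from $C_n$ | $\Theta(\sqrt n)$ |
| $C_n$, symmetric generators of weighted girth at least $\gamma$ | Exact values for monotone translation kernels | $\sqrt{\pi n/(2\gamma)}+O(\gamma^{-1}\log^{7/2}n)$ |

**A sharp extremal theorem (Section 3).** We construct a query order whose success probabilities match the cyclic profile, apart from polylogarithmically many queries and a small change of slope. The construction uses only the directed-cycle inequalities, so it also applies beyond order mixtures.

**Thin sets in directed metric spaces (Section 4).** The combinatorial core controls the size of a set and its boundary at every relevant distance simultaneously. Its leading constant is optimal.

**A reduction for arbitrary classes (Section 5).** The cycle inequalities hold for every concept class once success is defined as a counterexample to a reference predictor. This extends the square-root bound to all finite classes.

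**Reading guide.** Appendix A proves the thin-set theorem. Appendix B constructs the query order, and Appendix C completes the main theorem. The proofs are self-contained.

## 2 MODEL AND QUANTIFIER CONVENTIONS

### 2.1 Queries and reselected targets

We use the protocol of Anonymous (2026). A finite class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ and a counterexample generator $G$ are known to a deterministic learner. The *version space* consists of the concepts that agree with all labeled counterexamples returned so far.

In each round the learner queries some $h\in\mathcal H$. The environment, which can predict this query, picks a target $c$ from the version space. The run ends if $h=c$. Otherwise the generator uses fresh randomness to return $(x,c(x))$ with $h(x)\ne c(x)$.

We write $D^{\rm res}(\mathcal H,G)$ for the optimal worst-case expected number of queries, counting the accepted one. Requiring every query to lie in the current version space gives the *version-consistent* value $D^{\rm res}_{\rm cons}(\mathcal H,G)\ge D^{\rm res}(\mathcal H,G)$. The Littlestone dimension $\operatorname{Ldim}$ is defined by binary mistake trees with two distinct labels at each node.

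### 2.2 Order mixtures and two-point matrices

An *order mixture* is a fixed distribution $\mu$ over total orders of $\mathcal X$. In each round it samples an order independently and returns the first disagreement. We assume that every two distinct concepts have a first disagreement, depending measurably on the order. This is automatic for finite $\mathcal X$.

Let $C_n=\{h_i:i\in\mathbb Z_n\}$, where $h_i(x)=\mathbf 1\{x=i\}$. A *two-point matrix* $Q=(q_{ji})$ answers query $h_j$ against target $h_i$ with $(i,1)$ with probability $q_{ji}$, and with $(j,0)$ otherwise. It is *symmetric* if $q_{ji}+q_{ij}=1$ for $i\ne j$. The cyclic mixture has $q_{ji}=((i-j)\bmod n)/n$. Set
$$M_n=\sup_\mu D^{\rm res}(C_n,\mu),\qquad M_n^{\rm cons}=\sup_\mu D^{\rm res}_{\rm cons}(C_n,\mu).$$

### 2.3 Notation

A *weight matrix* on an $n$-point set assigns a number $w(u,v)\in[0,1]$ to each ordered pair of distinct points. Its *weighted girth* is the least total weight of a directed cycle of length at least two. For an ordering $\sigma=(j_1,\dots,j_n)$, define
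$$\beta_t=\min_{u>t}w(j_t,j_u),\qquad S_t=\prod_{u=1}^t(1-\beta_u),\qquad \operatorname{Area}(\sigma)=\sum_{t=0}^{n-1}S_t,$$
with $\beta_n=1$. Empty products equal $1$. All implicit constants are absolute.

## 3 THE CYCLIC CONSTANT IS EXTREMAL

**Theorem 3.1 (Sharp cost of determinism).** *Let $n\ge2$. The following hold for known generators under target reselection.*

1. *Over all order mixtures on $C_n$,*
$$\sqrt{\frac{\pi n}{2}}-O(1)\le M_n\le M_n^{\rm cons}\le\sqrt{\frac{\pi n}{2}}+O(\log^{7/2}n).$$

2. *For every binary class $\mathcal H$ with $|\mathcal H|=n$ and $\operatorname{Ldim}(\mathcal H)=1$, and every order mixture $\mu$,*
$$D^{\rm res}_{\rm cons}(\mathcal H,\mu)\le\sqrt{\frac{\pi n}{2}}+O(\log^{7/2}n).$$

3. *For every class $\mathcal H$, over any label set, with $|\mathcal H|=n$ and $\operatorname{Ldim}(\mathcal H)=d$, and every order mixture $\mu$,*
$$D^{\rm res}(\mathcal H,\mu)\le\min\{d,\,2+\sqrt2\}\sqrt{\frac{\pi n}{2}}+O(\log^{9/2}n).$$

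4. *Let $0<\gamma\le1$. Over symmetric two-point matrices $Q$ of weighted girth at least $\gamma$, the suprema of $D^{\rm res}(C_n,Q)$ and $D^{\rm res}_{\rm cons}(C_n,Q)$ are both*
$$\sqrt{\frac{\pi n}{2\gamma}}+O\!\left(\frac{\log^{7/2}n}{\gamma}\right).$$

Part 1 settles O-M′ and the asymptotic question in O-N. Part 4 is uniform in $\gamma$, and it determines the leading term whenever $\gamma n/\log^7n\to\infty$. The new content is the upper bounds. The lower bounds use the successor environment of Anonymous (2026).

All four upper bounds come from the next statement.

**Proposition 3.2 (A nearly cyclic query order).** *Let $w$ be a weight matrix on $n\ge2$ points with weighted girth at least $\gamma\in(0,1]$. For an integer $1\le T\le n$, put*
$$L=1+\ln n,\qquad g=n+10^4TL^3,\qquad f=\lfloor100T^2L^2/g\rfloor.$$
*Some ordering $\sigma$ satisfies*
$$S_t\le\prod_{r=1}^{t-f}\left(1-\frac{\gamma r}{g}\right)\qquad(0\le t\le T).\tag{1}$$
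*For a suitable choice of $T$, this ordering has*
$$\operatorname{Area}(\sigma)\le\sqrt{\frac{\pi n}{2\gamma}}+O\!\left(\frac{L^{7/2}}{\gamma}\right).\tag{2}$$

*Proof idea.* Pass to the shortest-path metric of $w$. Theorem 4.1 supplies a set of $\Theta(T)$ points in which the $r$-th smallest distance to the complement is at least $\gamma r/g$, for all $r\le T$. List this set first. Since it is small, it can be ordered so that all but $f$ of its points are also far from its later points. Appendix B gives the proof.

## 4 THIN SETS IN DIRECTED METRIC SPACES

A *directed metric space* is a finite set $V$ with a function $\rho:V\times V\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. It has *girth at least $g$* if
$$\rho(u,v)+\rho(v,u)\ge g\qquad(u\ne v).$$
For $u\in A\subseteq U\subseteq V$, the *exit distance* of $u$ from $A$ within $U$ is $\rho(u,U\setminus A)=\min_{v\in U\setminus A}\rho(u,v)$. The minimum over the empty set is $\infty$.

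Fix an integer $T\ge1$. The *perimeter* of $A$ within $U$ is
$$P_U(A)=\sup_{0<s\le T}\frac{|\{u\in A:\rho(u,U\setminus A)\le s\}|}{s}.$$
Call $A\subseteq V$ *thin* if $T\le|A|\le5T$ and $P_V(A)\le1$.

**Theorem 4.1 (Thin sets).** *Let $n\ge T$ and $L=1+\ln n$. Every $n$-point directed metric space of girth at least $n+10^4TL^3$ contains a thin set.*

The coefficient of $n$ cannot be reduced. For $0<\theta<1$, the metric $\rho(j,i)=\theta((i-j)\bmod n)$ has girth $\theta n$. Every nonempty proper subset has a point of exit distance $\theta$, and therefore has perimeter greater than $1$.

*Proof idea.* Suppose that there is no thin set. We show that almost every out-ball of a suitable radius $r$ contains at least $r-O(TL)$ points. Otherwise some ball has small perimeter, and a counting argument near its boundary extracts a thin subset. By double counting, some in-ball is about as large. We delete this in-ball and add shortcuts across it. The new space still has no thin set, and its size and girth bound have dropped by nearly equal amounts. Repeating the operation gives a contradiction. The deletion step adapts the method of Chvátal and Szemerédi (1983). Appendix A contains the full proof.

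## 5 FROM SINGLETONS TO ARBITRARY CLASSES

Fix a set $W\subseteq\mathcal H$ with $|W|\ge2$ and a predictor $p:\mathcal X\to\mathcal Y$, which need not belong to $\mathcal H$. Call a counterexample $(x,y)$ a *hit* if $y\ne p(x)$. For distinct $h,c\in W$, let $w_p(h,c)$ be the probability that query $h$ against target $c$ produces a hit.

**Lemma 5.1 (Cycle inequality).** *For every order mixture and every predictor $p$, the matrix $w_p$ has weighted girth at least $1$.*

*Proof.* Fix a directed cycle of distinct concepts and a sampled order. Let $x$ be the first point at which these concepts do not all agree. Some label $y\ne p(x)$ is taken at $x$ by some, but not all, of them. The cycle therefore has an arc $h\to c$ with $h(x)\ne y=c(x)$. The first disagreement of this pair is $x$, and its counterexample is a hit. Thus every order produces a hit on at least one arc. Taking expectations proves the claim. □

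Suppose that $W$ is the current version space and $\sigma$ is an ordering of $W$. A *phase* queries the concepts in the order $\sigma$ until a query is accepted or a hit occurs. It does not skip concepts eliminated during the phase.

**Lemma 5.2 (Length of a phase).** *Against an order mixture or a two-point matrix, the expected length of a phase is at most $\operatorname{Area}(\sigma)$, computed for $w_p$.*

*Proof.* Every rejected query is eliminated by its own counterexample. If the phase reaches $j_t$, the target is therefore $j_u$ for some $u\ge t$. If $u=t$, the query is accepted. Otherwise a hit has conditional probability $w_p(j_t,j_u)\ge\beta_t$. Hence the phase lasts more than $t$ rounds with probability at most $S_t$. Summing over $t$ gives the bound. □

For the predictor of the standard optimal algorithm (Littlestone, 1988), a hit lowers the dimension. For the plurality predictor, a hit halves the version space. Appendix C uses these choices to prove Theorem 3.1.

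## 6 RELATED WORK

The closest work is Anonymous (2026). It introduced the extremal problems studied here, computed the cyclic value exactly, and expressed the consistent singleton value as a minimum of survival areas over orderings. Its upper bounds use a blocking row or a global feedback vertex set. We use its survival-area formulation, and Lemma 5.1 extends the classical cycle inequality that it applies to singletons. Measuring progress by the probability of a dimension drop or a halving follows Braverman et al. (2026).

Theorem 4.1 is related to the Caccetta–Häggkvist problem. Chvátal and Szemerédi (1983) proved that an $n$-vertex digraph of minimum outdegree $r$ has a cycle of length at most $n/r+2500$. Shen (2002) lowered the constant to $73$. These theorems locate one vertex with few out-neighbors. Inserted into the blocking-point learner of Anonymous (2026), they give $2\sqrt n+O(1)$ queries, still with inconsistent probes. Our application needs a set of prescribed size with a small boundary at many distances.

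The ball-growing lemmas in Appendix A.1 are variants of standard region growing (Leighton and Rao, 1999; Seymour, 1995; Even et al., 1998). Applied to the whole space, these lemmas lose logarithmic factors in the main term. We apply them only to sets small enough for that loss to be absorbed. Fox et al. (2010) study edge expansion and feedback arc sets in digraphs without short cycles, whereas our perimeter counts vertices.

## 7 CONCLUSION

Under target reselection, cyclic rotations are the hardest order mixture on singletons up to $O(\log^{7/2}n)$ queries. Requiring version consistency changes the extremal value by at most the same amount. Singletons are also hardest among all classes of the same size, up to a constant factor, for unrestricted proper learners. The constants in our error terms are large, so these improvements are asymptotic. Appendix D lists what remains open.

## REFERENCES

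D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

Anonymous. Randomization is necessary for learning from symmetric equivalence queries. Manuscript under review for ICLR 2027, 2026.

M. Braverman, R. Livni, Y. Mansour, S. Moran, and K. Nissim. Learning from equivalence queries, revisited. In *COLT*, 2026. arXiv:2604.04535.

V. Chvátal and E. Szemerédi. Short cycles in directed graphs. *Journal of Combinatorial Theory, Series B*, 35(3):323–327, 1983.

G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20(2):151–174, 1998.

J. Fox, P. Keevash, and B. Sudakov. Directed graphs without short cycles. *Combinatorics, Probability and Computing*, 19(2):285–301, 2010.

T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

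N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

P. D. Seymour. Packing directed circuits fractionally. *Combinatorica*, 15(2):281–288, 1995.

J. Shen. On the Caccetta–Häggkvist conjecture. *Graphs and Combinatorics*, 18:645–654, 2002.

## A DEFERRED PROOFS FOR SECTION 4

Throughout this appendix, $T$, $n$, and $L=1+\ln n$ are fixed. The space $V$ has at most $n$ points and girth at least $g>0$. For $z\in U\subseteq V$, write
$$B_U(z,R)=\{u\in U:\rho(z,u)<R\}.$$
We use two rules for perimeters:
$$P_U(B)\le P_U(A)+P_A(B)\qquad(B\subseteq A\subseteq U),\tag{3}$$
$$P_U(A\cup B)\le P_U(A)+P_{U\setminus A}(B)\qquad(A\subseteq U,\ B\subseteq U\setminus A).\tag{4}$$
The first holds because $U\setminus B=(U\setminus A)\cup(A\setminus B)$. For the second, adding $B$ cannot decrease the exit distance of a point of $A$. A point of $B$ has the same exit distance on both sides.

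### A.1 Growing balls

**Lemma A.1 (Choosing a radius).** *Let $z\in U$, let $b\ge1$ be an integer, and let $0\le t_0<\dots<t_b$. Suppose that $|B_U(z,t_b)|\le b$. Then for some $1\le k\le b$, the ball $A=B_U(z,t_k)$ has exactly $k$ points and*
$$|\{u\in A:\rho(u,U\setminus A)\le s\}|\le s/\Delta\qquad\text{for every }s>0,$$
*where $\Delta=\min_{1\le j\le k}(t_j-t_{j-1})$.*

*Proof.* Take the least $k\ge1$ with $|B_U(z,t_k)|\le k$. This ball contains $z$, and $|B_U(z,t_j)|\ge j+1$ for $1\le j<k$. Hence $|A|=k$, and its points can be listed as $u_0=z,u_1,\dots,u_{k-1}$ with $\rho(z,u_j)\le t_j$. The triangle inequality gives
$$\rho(u_j,U\setminus A)\ge t_k-t_j\ge(k-j)\Delta,$$
which proves the bound. □

**Lemma A.2 (Collecting small balls).** *Let $a,b\ge1$ be integers and $R>0$. Suppose that at least $a$ points $z\in U$ satisfy $|B_U(z,R)|\le b$. Then some $A\subseteq U$ satisfies*
$$a\le|A|\le a+b-1,\qquad P_U(A)\le L|A|/R.$$

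*Proof.* We may assume $b\le|U|$. Put $t_j=(R/L)\sum_{i=1}^j1/i$, so that $t_b\le R$. Start with $A=\varnothing$. While $|A|<a$, one of the given centers lies in $U\setminus A$. Apply Lemma A.1 to that center within $U\setminus A$. It yields a set $B$ of size $k\le b$ with $P_{U\setminus A}(B)\le Lk/R$. Add $B$ to $A$. Rule (4) preserves the perimeter bound, and the final size is at most $a-1+b$. □

**Lemma A.3 (Many balls miss many points).** *For $Y\subseteq V$ and an integer $j\ge1$, at least $|Y|-2j+1$ points $z\in Y$ satisfy $|B_Y(z,g/2)|\le|Y|-j$.*

*Proof.* Suppose that exactly $k$ points violate the inequality. Each of their balls misses at most $j-1$ points of $Y$. By the girth assumption, two distinct points cannot each lie in the other's ball. Thus $\binom k2\le k(j-1)$, so $k\le2j-1$. □

**Lemma A.4 (Shrinking and ordering).** *Let $U\subseteq V$.*

1. *If $|U|\ge T$, some $A\subseteq U$ satisfies $T\le|A|\le5T$ and $P_U(A)\le20L|U|/g$.*
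2. *There is an ordering of $U$ in which at most $20TL^2|U|/g$ points $u$ have a later point $v$ with $\rho(u,v)\le T$.*

*Proof.* We first split any set $U$ of size $k\ge2$. Put $a=\lceil k/5\rceil$ and $j=\lceil(k-a)/2\rceil$. Then $1\le j\le k-1$ and $k-2j+1\ge a$. By Lemma A.3, we may apply Lemma A.2 with $b=k-j$ and $R=g/2$. Since
$$a+k-j-1\le\frac k2+\frac{3a}2-1\le\frac{4k+1}5\le\frac{9k}{10},$$
we obtain $A\subseteq U$ with
$$k/5\le|A|\le9k/10,\qquad P_U(A)\le2Lk/g.\tag{5}$$

For part 1, replace the current set by the subset in (5) as long as its size exceeds $5T$. The size never falls below $T$. By (3), the final perimeter within $U$ is at most
$$\frac{2L|U|}g\sum_{i\ge0}(9/10)^i=\frac{20L|U|}g.$$

For part 2, put $A$ before $U\setminus A$ and order both parts recursively. Both parts have at most $9k/10$ points, so there are at most $1+10\ln n\le10L$ levels of splits. If $u$ precedes $v$ and $\rho(u,v)\le T$, charge $u$ to the split that separates them. By (5), a split of a $k$-point set is charged for at most $2TLk/g$ points. Sets on the same level are disjoint, so summing over levels gives the bound. □

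### A.2 The contraction step

**Lemma A.5 (Contraction).** *Suppose that $|V|\ge T$, that $g\ge700TL$, and that $V$ has no thin set. Then there is a directed metric space $V'$ with $T\le|V'|\le|V|$, with no thin set, and with girth at least $g'>0$, where*
$$g'\le\left(1-\frac1{100L}\right)g,\qquad g'-|V'|\ge g-|V|-22TL.$$

*Proof.* Set
$$m=\left\lfloor\frac g{100L}\right\rfloor,\qquad r_0=10TL,\qquad r_1=r_0+m+T.$$
Then $m\ge7T$ and $r_0+r_1\le g/100+21TL<g$.

**Step 1: no set $A$ with $T\le|A|\le m$ has $P_V(A)\le4/5$.**

Otherwise Lemma A.4(1) gives $A'\subseteq A$ with $T\le|A'|\le5T$ and $P_A(A')\le20Lm/g\le1/5$. By (3), $A'$ would be thin. Since $P_V(V)=0$, it also follows that $|V|>m$.

**Step 2: few points have a small initial ball.**

Call $z$ *slow* if $|B_V(z,r_0)|\le6T$. If there were at least $T$ slow points, Lemma A.2 would give a set with size in $[T,7T]$ and perimeter at most $7TL/r_0=7/10$. This contradicts Step 1. Hence fewer than $T$ points are slow.

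**Step 3: every point $v$ that is not slow satisfies $|B_V(v,r_1)|>m$.**

Suppose that $|B_V(v,r_1)|\le m$. Apply Lemma A.1 with $b=m$ and $t_j=r_0+(1+T/m)j$. The resulting ball $A$ contains $B_V(v,r_0)$, so
$$6T<|A|\le m,\qquad P_V(A)\le\frac m{m+T}.\tag{6}$$
For $u\in V$, let $e(u)=\rho(u,V\setminus A)$. This function is finite, vanishes outside $A$, and satisfies
$$e(u)\le\rho(u,u')+e(u').\tag{7}$$
Lemma A.1 also shows that $e>0$ on $A$ and that at most $5T$ points of $A$ have $e(u)\le5T$. Choose $Y\subseteq A$ of size exactly $5T$ containing all these points. By Lemma A.3 with $j=2T$, there is a set $Z\subseteq Y$ of at least $T$ points such that
$$|B_Y(z,g/2)|\le3T\qquad(z\in Z).\tag{8}$$

*Case 1: every $z\in Z$ has $|B_A(z,g/4)|\le4T$.* Lemma A.2, applied within $A$, gives a set $A'$ with $T\le|A'|\le5T$ and
$$P_A(A')\le\frac{20TL}g\le\frac T{5m}\le\frac T{m+T}.$$
By (3) and (6), $A'$ is thin. This is a contradiction.

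*Case 2: some $z\in Z$ has $|B_A(z,g/4)|>4T$.* Apply Lemma A.1 to $z$ within $A$, with $b=m$ and $t_j=g/4+jg/(4m)$. This is allowed because $|A|\le m$. We obtain a set $K$ with
$$B_A(z,g/4)\subseteq K\subseteq B_A(z,g/2),\qquad P_A(K)\le4m/g\le1/25.$$
Let $\nu(t)=|\{u\in K:e(u)\le t\}|$. Then $\nu(0)=0$, and (8) together with the choice of $Y$ gives $\nu(5T)\le3T$.

Choose $t$ maximizing $\nu(t)-3t/4$ on $[0,5T]$. The maximum is attained, at $0$ or at a jump of $\nu$. It is nonnegative, so $3t/4\le3T$ and hence $t\le4T$. Maximality now gives
$$\nu(t+s)-\nu(t)\le3s/4\qquad(0<s\le T).\tag{9}$$

Put $K'=\{u\in K:e(u)>t\}$. Since $|K|>4T$ and $\nu(t)\le3T$, we have $T<|K'|\le m$. Fix $0<s\le T$, and consider a point $u\in K'$ with $\rho(u,u')\le s$ for some $u'\in V\setminus K'$. There are two possibilities.

- If $u'\in A\setminus K$, then $u$ has exit distance at most $s$ from $K$ within $A$. There are at most $s/25$ such points $u$.
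- Otherwise $u'\notin A$ or $u'\in K\setminus K'$, so $e(u')\le t$. By (7), $t<e(u)\le t+s$. By (9), there are at most $3s/4$ such points $u$.

Thus $P_V(K')\le1/25+3/4<4/5$, contrary to Step 1. This completes Step 3.

**Step 4: some in-ball is large.**

Let $W$ be the set of points that are not slow. It is nonempty by Steps 1 and 2. For every $u\in W$, Steps 2 and 3 give $|B_W(u,r_1)|>m-T$. By double counting, some $v\in W$ belongs to more than $m-T$ of these balls. Therefore
$$I=\{u\in V:\rho(u,v)<r_1\}$$
contains $v$ and has more than $m-T$ points.

**Step 5: delete the in-ball and add shortcuts.**

Put $V'=V\setminus I$ and $g'=g-r_0-r_1>0$. For $u,u'\in V'$, define
$$\varphi(u)=\rho(u,v)-r_1,\qquad\psi(u)=\max\{0,\rho(v,u)-r_0\},$$
$$\rho'(u,u')=\min\{\rho(u,u'),\ \varphi(u)+\psi(u')\}.$$
Both $\varphi$ and $\psi$ are nonnegative on $V'$, and
$$\varphi(u)\le\rho(u,u')+\varphi(u'),\qquad\psi(u')\le\psi(u)+\rho(u,u'),\qquad\varphi(u)+\psi(u)\ge g'.\tag{10}$$
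The last inequality holds because $u\ne v$.

*The triangle inequality.* Call the second term in the definition of $\rho'$ a shortcut. Consider $\rho'(u,x)+\rho'(x,u')$. If neither summand is a shortcut, the sum is at least $\rho(u,u')$. If exactly one is, the sum is at least $\varphi(u)+\psi(u')$ by (10). If both are, the same bound follows from nonnegativity. Also $\rho'(u,u)=0$, so $\rho'$ is a directed metric.

*The girth.* Let $u\ne u'$. If neither summand of $\rho'(u,u')+\rho'(u',u)$ is a shortcut, the sum is at least $g$. Otherwise the preceding argument bounds it below by $\varphi(u)+\psi(u)\ge g'$.

*Absence of thin sets.* Since $v$ is not slow, $O=B_V(v,r_0)\setminus\{v\}$ has at least $6T$ points. It is disjoint from $I$ because $r_0+r_1<g$. In particular, $|V'|\ge T$.

Take any $A\subseteq V'$ with $T\le|A|\le5T$. Some point of $O$ lies outside $A$, and $\psi$ vanishes there. For $u\in A$, the triangle inequality gives $\varphi(u)\le\rho(u,I)$. Hence
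$$\rho'(u,V'\setminus A)\le\min\{\rho(u,V'\setminus A),\varphi(u)\}\le\rho(u,V\setminus A).$$
The perimeter of $A$ in $(V',\rho')$ is therefore at least its perimeter in $(V,\rho)$, which exceeds $1$.

*The parameters.* We have $g'=g-m-T-20TL\le g-(m+1)\le(1-1/(100L))g$. Finally, $|V'|\le|V|-m+T$, so
$$g'-|V'|\ge g-|V|-2T-20TL\ge g-|V|-22TL.\qquad\square$$

### A.3 Proof of Theorem 4.1

Suppose that an $n$-point space $V_0$ of girth at least $g_0=n+10^4TL^3$ has no thin set. Put $J=\lceil400L^2\rceil\le401L^2$. Apply Lemma A.5 repeatedly, keeping $T$ and $L$ fixed. After $i\le J$ applications, the space $V_i$ and its girth bound $g_i$ satisfy
$$g_i\ge g_i-|V_i|\ge10^4TL^3-22iTL\ge1178\,TL^3\ge700TL.$$
Thus all $J$ applications are legitimate, and $g_J\ge700TL$.

On the other hand, $g_J\le g_0e^{-J/(100L)}\le g_0e^{-4L}$. Since $n=e^{L-1}$ and $1\le L\le e^{L-1}$,
$$\frac{g_0}{700TL}\le n+15L^2\le16e^{2L-2}<e^{4L}.$$
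This gives $g_J<700TL$, a contradiction. □

## B PROOF OF PROPOSITION 3.2

### B.1 The survival profile

Put $\lambda=\gamma/g$, and note that $\lambda T\le1$. Let $\rho(u,v)$ be $1/\lambda$ times the minimum weight of a directed path from $u$ to $v$, with $\rho(u,u)=0$. Then $\rho$ is a directed metric and $w\ge\lambda\rho$. A closed walk through two distinct points contains a directed cycle, so $\rho$ has girth at least $\gamma/\lambda=g$.

By Theorem 4.1 there is a thin set $A$. Write $e(u)$ for the exit distance of $u$ from $A$. List $A$ first, in the order given by Lemma A.4(2), and list the other points arbitrarily afterwards. Call $u\in A$ *exceptional* if $\rho(u,v)\le T$ for some later $v\in A$. Since $|A|\le5T$, at most $f$ points are exceptional. Every nonexceptional point $j_i\in A$ satisfies
$$\beta_i\ge\lambda\min\{T,e(j_i)\}.\tag{11}$$

For $t\le f$, inequality (1) is trivial. For $f<t\le T$, the first $t$ positions lie in $A$ and include at least $t-f$ nonexceptional points. Among these points, the $r$-th smallest exit distance is at least $r$ for every $r\le t-f$. Otherwise $r$ points of $A$ would have exit distance at most some $s\in(0,r)$, contrary to $P_V(A)\le1$. Multiplying the corresponding factors $1-\beta_i$ and using (11) proves (1).

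### B.2 The survival area

Choose
$$T_1=\sqrt{6nL/\gamma},\qquad T_2=6\cdot10^4L^4/\gamma,\qquad T=\min\{n,\lceil\max\{T_1,T_2\}\rceil\}.$$
Since $g\ge10^4TL^3$, we have $f\le T/(100L)$. By (1), $S_t\le e^{-\lambda(t-f)^2/2}$ for $f\le t\le T$. The terms of the area with $t\le T$ therefore sum to at most
$$f+1+\int_0^\infty e^{-\lambda x^2/2}\,dx=f+1+\sqrt{\frac{\pi g}{2\gamma}}.$$

If $T=n$, there are no further terms. If $T<n$, then $\gamma T^2\ge6nL$ and $\gamma T^2\ge6\cdot10^4TL^4$. Averaging these inequalities gives $\gamma T^2\ge3Lg$. Hence
$$S_T\le\exp\left(-\tfrac32(0.99)^2L\right)\le1/n,$$
and the remaining terms sum to at most $1$. In both cases,
$$\operatorname{Area}(\sigma)\le f+2+\sqrt{\frac{\pi g}{2\gamma}}.\tag{12}$$

If $T_1\ge T_2$, then $T\le2T_1$, and
$$f\le\frac{100T^2L^2}n=O\!\left(\frac{L^3}\gamma\right),\qquad\sqrt g-\sqrt n\le\frac{10^4TL^3}{2\sqrt n}=O\!\left(\frac{L^{7/2}}{\sqrt\gamma}\right).$$
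If $T_1<T_2$, then $T\le2T_2$, and
$$f\le\frac T{100L}=O\!\left(\frac{L^3}\gamma\right),\qquad\sqrt g-\sqrt n\le100\sqrt{TL^3}=O\!\left(\frac{L^{7/2}}{\sqrt\gamma}\right).$$
Substituting into (12) proves (2). □

## C PROOF OF THEOREM 3.1

### C.1 Upper bounds in parts 1 and 4

On $C_n$, take $p\equiv0$. A hit is then a positive counterexample, and $w_p$ is the two-point matrix $Q$. Run one phase with the ordering from Proposition 3.2. A negative counterexample eliminates only the queried concept, so every query is version-consistent. A hit leaves one concept, which the learner queries next. By Lemma 5.2, weighted girth at least $\gamma$ implies
$$D^{\rm res}_{\rm cons}(C_n,Q)\le1+\operatorname{Area}(\sigma)\le\sqrt{\frac{\pi n}{2\gamma}}+O\!\left(\frac{\log^{7/2}n}\gamma\right).$$
For order mixtures, Lemma 5.1 allows $\gamma=1$.

### C.2 Parts 2 and 3

By Lemmas 5.1 and 5.2 and Proposition 3.2, a phase that begins with $k\ge2$ concepts can be run with expected length at most
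$$F(k)=\sqrt{\pi k/2}+C(1+\ln k)^{7/2},$$
where $C$ is absolute. This holds for every predictor, conditionally on every earlier history. The function $F$ is increasing on $[1,\infty)$.

Write $W_{x,y}=\{h\in W:h(x)=y\}$. Let $p(x)$ maximize $\operatorname{Ldim}(W_{x,y})$ over the nonempty sections. Every other nonempty section has dimension smaller than $\operatorname{Ldim}(W)$. Indeed, two sections of full dimension would give a deeper mistake tree with root $x$.

For part 2, take $W=\mathcal H$. Every section $W_{x,1-p(x)}$ then contains at most one concept. A hit therefore leaves one concept. A counterexample that is not a hit removes exactly the section $W_{x,1-p(x)}$, which consists of the queried concept. Thus one phase followed by at most one query is version-consistent and has expected cost at most $F(n)+1$.

For part 3, start a new phase after every hit, recomputing the predictor and the ordering from the current version space. If a hit leaves one concept, query it instead. With the predictor above there are at most $d$ phases, so
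$$D^{\rm res}(\mathcal H,\mu)\le1+dF(n)\le d\sqrt{\pi n/2}+O(\log^{9/2}n),$$
where we used $d\le\log_2n$.

Alternatively, let $p(x)$ maximize $|W_{x,y}|$. Every other section has at most $|W|/2$ concepts. Phase $i=0,1,\dots$ then starts with at most $n2^{-i}$ concepts. Since $\sum_{i\ge0}2^{-i/2}=2+\sqrt2$,
$$D^{\rm res}(\mathcal H,\mu)\le1+\sum_{i=0}^{\lfloor\log_2n\rfloor-1}F(n2^{-i})\le(2+\sqrt2)\sqrt{\pi n/2}+O(\log^{9/2}n).$$
The better of the two learners proves part 3.

### C.3 Lower bounds in parts 1 and 4

We mix the cyclic and threshold kernels of Anonymous (2026) and apply that paper's successor argument. Let $\chi(k)$ equal $0$, $1/2$, or $1$ according as $k<n/2$, $k=n/2$, or $k>n/2$. For $i\ne j$ and $k=(i-j)\bmod n$, set
$$q_{ji}=\gamma k/n+(1-\gamma)\chi(k).$$
This matrix is symmetric. Along any directed cycle, the values of $k$ sum to a positive multiple of $n$, so its weighted girth is at least $\gamma$. For $\gamma=1$ it is the cyclic order mixture.

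Put $\kappa=\gamma/n$ and fix any deterministic proper learner. Suppose that $r<n/2$, the first $r-1$ responses were negative, and the next query is $h_j$. At most $r-1$ concepts have been eliminated, so one of $h_{j+1},\dots,h_{j+r}$ survives. The environment selects it. The next response is then negative with probability at least $1-\kappa r$.

Let $N$ be the number of queries. Using $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$ and $e^{-y}\ge1-y$, we obtain
$$\mathbb EN\ge\sum_{k=1}^{\lceil n/2\rceil}\prod_{r=1}^{k-1}(1-\kappa r)\ge\sum_{k=1}^{\lceil n/2\rceil}e^{-\kappa k^2/2}(1-\kappa^2k^3).$$
The function $x^3e^{-\kappa x^2/2}$ is unimodal on $[0,\infty)$, with integral $2/\kappa^2$ and maximum $O(\kappa^{-3/2})$. Hence $\kappa^2\sum_{k\ge1}k^3e^{-\kappa k^2/2}=O(1)$. Also,
$$\sum_{k=1}^{\lceil n/2\rceil}e^{-\kappa k^2/2}\ge\sqrt{\frac\pi{2\kappa}}-1-\int_{n/2}^\infty e^{-\kappa x^2/2}\,dx\ge\sqrt{\frac{\pi n}{2\gamma}}-1-\frac2\gamma.$$
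Therefore $D^{\rm res}(C_n,Q)\ge\sqrt{\pi n/(2\gamma)}-O(1/\gamma)$. This gives both lower bounds and completes the proof of Theorem 3.1. □

## D OPEN PROBLEMS

**Exact extremality.** Is $M_n$ exactly the cyclic value, or at least within $O(1)$ of it? We also leave open the classification of extremal mixtures requested in O-N.

**Higher dimension.** Over all classes of $n$ concepts, the worst-case leading constant lies between $\sqrt{\pi/2}$ and $(2+\sqrt2)\sqrt{\pi/2}$. What is its value?

**Consistency for arbitrary classes.** In a general class, one counterexample may eliminate concepts scheduled later in the phase. The learner in Theorem 3.1(3) still queries them. Does every class admit a version-consistent learner with $O(\sqrt n)$ expected queries?
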